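# When Does Task Negation Provably Fail to Unlearn? Tight Limits for Nonlinear Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Task negation edits a model by subtracting a multiple of the weight update learned on an unwanted task. Li et al. (2025) state that, for a one-layer Transformer trained by SGD on token-majority tasks, every negative coefficient unlearns a task that is irrelevant to the retained one. We determine how much of this guarantee can hold, for the same architecture and training algorithm. For inputs of $P$ tokens, the range of negative coefficients on which unlearning can be guaranteed has length $\Theta(1/\log P)$. We prove the guarantee on $(-1/(8\log P),0)$, and we construct tasks that the *negated* vector solves with 100% accuracy at every coefficient below $-3/\log P$. For every task in our data model, accuracy on the unwanted task is nondecreasing in the strength of negation, and essentially every nondecreasing curve occurs. With many tasks, deciding whether suitable negation coefficients exist is NP-hard, even when all tasks are nearly orthogonal. These effects come from a cancellation between the negated attention layer and the negated MLP.

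## 1 Introduction

A task vector is the difference between fine-tuned and initial weights. Ilharco et al. (2023) found that subtracting it suppresses the corresponding task, which gives an unlearning method with a single tunable coefficient. The usual intuition is that stronger negation forgets more, so that only damage to other tasks limits the coefficient.

Li et al. (2025) give this intuition a theoretical form. They train a one-layer softmax Transformer on two binary tasks with correlation $\alpha$, and attach a coefficient $\lambda$ to the unwanted task. Their Theorem 2 asserts unlearning for all $\lambda\le0$ if $\alpha=0$, and down to $\lambda=-\Theta(\alpha^{-2})$ if $\alpha<0$. We ask:

> *What is the largest range of coefficients on which negation can be guaranteed to unlearn, and can such a rule be extended to many tasks?*

### 1.1 Major Contributions

1. **A characterization of forgetting curves.** For irrelevant tasks, stronger negation never lowers the accuracy on the unwanted task. Monotonicity is essentially the only restriction on the curve (Theorem 1).

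2. **Matching bounds on the unlearning range.** The range has length $\Theta(1/\log P)$ in the worst case (Theorem 2). Our examples disprove cases (A) and (B) of Theorem 2 of Li et al. as stated. Case (A) is recovered if only the MLP is negated.

3. **A computational lower bound.** Unless $\mathsf P=\mathsf{NP}$, no efficient rule based on the task correlations finds successful negation coefficients whenever they exist (Theorem 3).

### 1.2 Related Works

**Guarantees for task arithmetic.** The closest work is Li et al. (2025), from which we take the architecture, the data model and the loss. Their proofs already identify the two sums $\sum_i\lambda_i\alpha_i$ and $\sum_i\lambda_i\alpha_i^2$ that govern a merged model. Ortiz-Jimenez et al. (2023) study linearized networks, whose outputs are affine in the coefficients. Zeng et al. (2026) bound the damage that negation does to retained tasks. Tang et al. (2026) give activation-space bounds for a learned subtraction.

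**Limits of model editing.** Wang et al. (2025) and Cao et al. (2026) study limits of merging. Sweeney (2026) proves that scalar subtraction leaves a first-order parameter error when later training has bent the update. Kodama et al. (2026) observe that negated knowledge returns under further fine-tuning. In our examples it returns through negation alone.

**Training dynamics.** The token-majority analysis goes back to Li et al. (2023). Lyu et al. (2021) exploit the fact that symmetric data make a two-layer network behave linearly, and we use a similar symmetry. Our proofs also use the monotonicity argument for subgradient flows (Brézis, 1973) and the perceptron argument (Novikoff, 1962).

## 2 Task Negation: Definition and Observations

### 2.1 Preliminaries

Fine-tuning $\Psi^{(0)}$ on task $\mathcal T_i$ gives $\Psi^{(0)}+\Delta\Psi_i$. The merged model is $\Psi^{(0)}+\sum_i\lambda_i\Delta\Psi_i$. For two tasks we write
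$$\Psi_\lambda=\Psi^{(0)}+\Delta\Psi_1+\lambda\Delta\Psi_2 .$$
The *margin* of an example $(X,y)$ is $F=yf(X;\Psi)$, and its loss is $\max\{1-F,0\}$. Li et al. call unlearning successful if the expected loss is small on $\mathcal T_1$ and at least a constant on $\mathcal T_2$. We track both loss and accuracy.

### 2.2 A Six-Token Observation

Let $X=(\mu,\mu,-\mu,v_1,v_2,v_3)$, where $\mu,v_1,v_2,v_3$ are orthonormal. Its majority label is $+1$. With attention matrix $q\mu\mu^\top$, the $\mu$-components of the attention outputs are as follows.

| | query $\mu$ | query $-\mu$ | query $v_i$ | average |
|---|---|---|---|---|
| $q\to+\infty$ | $1$ | $-1$ | $1/6$ | $1/4$ |
| $q=0$ | $1/6$ | $1/6$ | $1/6$ | $1/6$ |
| $q\to-\infty$ | $-1$ | $1$ | $1/6$ | $-1/12$ |

The proof in Li et al. treats attention as nearly uniform when $\lambda\le0$. Negated attention instead sends each discriminative token to its opposite, which can reverse the vote. A negated MLP then reverses it again.

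> **(Q1)** For task vectors produced by SGD, when do the two reversals cancel?
>
> **(Q2)** How hard is it to choose coefficients when many tasks interact in this way?

## 3 A Deep Dive into Task Negation

### 3.1 Main Theoretical Insights

**P1. Forgetting is confined to a window.** The margin is a product of an MLP factor and an attention factor. An input is misclassified when exactly one factor is negative.

**P2. Sharper attention shortens the window.** Close votes make SGD learn attention logits of order $\log P$. A coefficient of order $-1/\log P$ then flips the attention factor.

**P3. The set of successful coefficients can be disconnected.** A task is retained when both factors are positive or both are negative. This choice can encode a Boolean variable.

### 3.2 Problem Formulation

**Model.** For $X=(x_1,\dots,x_P)\in\mathbb R^{d\times P}$ and $\Psi=(V,W)$, let
$$f(X;\Psi)=\frac1{P\sqrt m}\sum_{l=1}^P\sum_{j=1}^m s_{lj}\,\mathrm{ReLU}(V_j\cdot h_l),\qquad h_l=\sum_{l'}p_{ll'}x_{l'},$$
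where $p_{ll'}$ is the softmax over $l'$ of $x_{l'}^\top Wx_l$.

The output signs $s_{lj}$ are uniform, frozen, and independent across $j$. They may be shared across positions, in which case we put $\kappa=1$, or independent across positions, in which case $\kappa=1/P$. Entries of $V$ and $W$ are initialized independently from $\mathcal N(0,\sigma^2/m)$, with $0<\sigma\le1$.

Both matrices are trained by $T$ steps of SGD on the hinge loss, with step size $\eta$ and fresh batches of size $B$. Derivatives at kinks are taken to be zero.

**Definition 1 (Data).** Let $v_1,\dots,v_M$ be orthonormal. A task has a unit pattern $\mu$ orthogonal to them. A *profile* is a triple $\pi=(a,b,r)$ of multiples of $1/P$ with sum one, $a>b\ge0$ and $r>0$. Its *vote gap* is $\delta=a-b$.

Fix a distribution $\omega$ on profiles. To generate an example, draw $\pi\sim\omega$ and a uniform label $y$. Take $aP$ label-relevant tokens $y\mu$, $bP$ confusion tokens $-y\mu$, and $rP$ independent uniform tokens from $\{v_k\}$. Place them in uniformly random order.

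This instantiates Definition 2 of Li et al., with an arbitrary law for the counts and at least one irrelevant token per input. The $K$ tasks share $\omega$ and $\{v_k\}$. Their correlations are $\alpha_{ki}=\mu_k\cdot\mu_i$, and $\alpha=\alpha_{12}$.

**Regime.** We fix $P,\omega,\sigma$ and let $M$ grow, with
$$K\le M,\quad d\le2M,\quad M^3\le m\le M^{O(1)},\quad \eta\le1/M,\quad B\ge1,\quad T\ge t_*/\eta .$$
The constant $t_*$ is defined in Appendix A. There is no upper bound on $B$ or $T$, so the training conditions of Li et al. can be met whatever their hidden constants. Each statement about a fixed $\lambda$ holds with probability at least $1-1/M$ for all sufficiently large $M$. Logarithms are natural.

### 3.3 Does stronger negation forget more?

**Theorem 1 (Forgetting curves).** *Let $\alpha=0$.*

*(A) For every $\omega$ there are thresholds $\tau_\pi\in(0,\infty]$, finite exactly when $b>0$, with the following property. For each $\lambda<0$ different from all $-\tau_\pi$, the model $\Psi_\lambda$ has loss $o(1)$ on $\mathcal T_1$, and its accuracy on $\mathcal T_2$ equals*
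$$\omega\{\pi:\tau_\pi<|\lambda|\}.$$

*(B) Suppose the output signs are shared. Given $0<\Lambda_1<\dots<\Lambda_n$ and $0\le p_1\le\dots\le p_n<1$, there exist $P$ and $\omega$ for which the accuracy on $\mathcal T_2$ at $\lambda=-\Lambda_i$ equals $p_i$ for every $i$.*

**Remark 1.** Sufficiently strong negation restores the correct prediction on every input that contains even one confusion token.

### 3.4 On which range can unlearning be guaranteed?

Let $P\ge6$ with $P\equiv2\pmod4$. Call $\omega$ *close-vote* if all its profiles have $r=1/2$ and $\delta\le1/6$, and the profile with $\delta=1/P$ has positive mass.

**Theorem 2 (The range is $\Theta(1/\log P)$).** *Let $\alpha=0$.*

*(A) For every $\omega$ and every $\lambda\in(-1/(8\log P),0)$, the model $\Psi_\lambda$ has accuracy $0$ and loss at least $1$ on $\mathcal T_2$.*

*(B) For every close-vote $\omega$, its performance on $\mathcal T_2$ satisfies the following.*

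1. *If $\lambda<-3/\log P$, the accuracy is $1$.*
2. *If $\lambda\le-8/\log P$, the loss is at most $\omega\{\pi:P\delta<\frac12\log P\}$.*
3. *If $\lambda\le-5$, the loss is $0$.*

**Remark 2.** Item 1 includes plain negation, $\lambda=-1$, once $P\ge22$. For $P\ge18$, the bound in item 2 can be made arbitrarily small by the choice of $\omega$. Part (A) is therefore optimal up to an absolute constant, for loss as well as accuracy. Item 3 contradicts Theorem 2(A) of Li et al. already at $P=6$.

**Corollary 1 (Correlated tasks).** *For any $\alpha$, an input of $\mathcal T_2$ with $b>0$ is misclassified if $\lambda$ lies strictly between $-\alpha$ and $-\alpha^2-\tau_\pi$. It is classified correctly if $\lambda$ lies outside the closed interval between them. Moreover:*

1. *For close-vote $\omega$, $\alpha<0$ and $\lambda\le-6$, the loss on $\mathcal T_2$ is zero.*
2. *For all large $P\equiv2\pmod 4$, there are two tasks with $0<\alpha\le6/\log P$ such that every $\lambda\ne-\alpha$ gives accuracy $1$ on $\mathcal T_2$.*

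**Remark 3.** For small $|\alpha|$, item 1 contradicts Theorem 2(B) of Li et al. Item 2 shows that an arbitrarily weak alignment can shrink the window of misclassification to at most one point.

**Corollary 2 (A repair).** *Let $\alpha=0$. Add $\lambda\Delta V_2$ to $\Psi^{(0)}+\Delta\Psi_1$ and omit $\Delta W_2$. For every $\omega$ and every $\lambda<0$, the loss is $o(1)$ on $\mathcal T_1$ and at least $1$ on $\mathcal T_2$.*

### 3.5 Can the coefficients be selected efficiently?

Split the tasks into a retained set $\mathcal R$ and a forget set $\mathcal F$. As in the two-task problem, retained vectors have coefficient one:
$$\Psi=\Psi^{(0)}+\sum_{i\in\mathcal R}\Delta\Psi_i+\sum_{j\in\mathcal F}\lambda_j\Delta\Psi_j .$$
Take $P=6$ and the single profile $(1/3,1/6,1/2)$. By Lemma 1 below, all examples of a task have the same limiting margin as $M\to\infty$.

**Theorem 3 (Hardness of selective unlearning).** *Given $\mathcal R$, $\mathcal F$ and the rational matrix $(\alpha_{ki})$, it is NP-hard to distinguish the following cases.*

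- ***Yes:*** *some choice of negative coefficients gives limiting margin at least $2$ on every retained task and at most $-2$ on every forget task.*
- ***No:*** *every $\lambda\in\mathbb R^{\mathcal F}$ gives limiting margin at most $-2$ on some retained task, or at least $2$ on some forget task.*

*This holds even if all patterns are linearly independent, the forget patterns are orthonormal, and $|\alpha_{ki}|=O(K^{-1/5})$ for all $k\ne i$.*

**Remark 4.** For coefficients with $\|\lambda\|_1\le\Lambda$, a trained network of size $\mathrm{poly}(K,\Lambda)$ has margins within $1$ of their limits. The Yes instances need only $\Lambda=2K$. In a No instance, every such edit either misclassifies all of a retained task or leaves zero loss on a forget task.

### 3.6 Proof Sketch and Technical Novelty

For a profile $\pi$, define
$$H_\pi(q)=\frac{ae^q-be^{-q}}{ae^q+be^{-q}+r},\qquad g_\pi(q)=aH_\pi(q)+bH_\pi(-q)+r\delta .$$
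Then $g_\pi(q)=\frac1P\sum_l y\mu\cdot h_l$ when $W=q\mu\mu^\top$.

**Lemma 1 (Margin of a merged model).** *There are $u_*,q_*>0$, depending only on $\omega$ and $\kappa$, with the following property. Put*
$$\phi_\pi(z)=\tfrac{\kappa u_*}2\,g_\pi(q_*z),\qquad A_k=\sum_i\lambda_i\alpha_{ki},\qquad Q_k=\sum_i\lambda_i\alpha_{ki}^2 .$$
*With probability at least $1-1/M$, for all $\lambda\in\mathbb R^K$, all $k$, and all examples of $\mathcal T_k$ with profile $\pi$,*
$$F=A_k\,\phi_\pi(Q_k)+\tilde O\big((1+\|\lambda\|_1)^2M^{-1/4}\big).$$
*If the attention updates use other coefficients $\lambda'$, compute $Q_k$ from $\lambda'$ and add $\|\lambda'\|_1$ to $\|\lambda\|_1$ in the error.*

The theorems follow by locating the zero of $g_\pi$ and estimating $q_*$.

**Technical novelty.** A negative result needs a two-sided description of the trained weights. The main obstacle is that different profiles reach margin one at different times, and the gradient is discontinuous there. We handle all these crossings with one monotonicity inequality. A perceptron argument then controls SGD for all later time.

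## 4 Conclusions

In the model of Li et al., negation can be guaranteed to unlearn only on a range of length $\Theta(1/\log P)$, and selecting coefficients for many forget tasks is NP-hard. The results concern one layer, opposite discriminative tokens and a random initial model. We ran no experiments, and whether the same cancellation occurs in deep pre-trained models remains open.

## A Preliminaries of Theory

Profiles range over the support of $\omega$, and $\rho=a+b$.

**Lemma 2 (The attention factor).**

1. *We have $g_\pi'(0)>0$. For $q\ge0$, $\delta\le g_\pi(q)\le2\delta$ and $g_\pi'(q)\le2e^{-q}$.*
2. *If $b=0$, then $g_\pi>0$ everywhere, and we set $c_\pi=\infty$. If $b>0$, then $g_\pi(q)$ has the sign of $q+c_\pi$, where $c_\pi\ge\log2$ and $ab/2\le e^{-c_\pi}\le ab/r^2$.*
3. *Suppose $r=1/2$ and $\delta\le1/6$. Then $c_\pi\le\log8$. For $q\ge0$, $g_\pi(q)\le\frac32\delta$ and $g_\pi'(q)\ge\frac49\delta e^{-2q}$. If $e^q\le1/324$, then $g_\pi(q)\le-0.45\delta$.*

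The *reduced flow* starts at $u=q=0$ and satisfies
$$\dot u=\frac12\sum_\pi\omega_\pi\chi_\pi g_\pi(q),\qquad \dot q=\frac{\kappa u}2\sum_\pi\omega_\pi\chi_\pi g_\pi'(q).\tag{1}$$
Here $F_\pi=\kappa ug_\pi(q)/2$, and $\chi_\pi\in[0,1]$ equals $1$ if $F_\pi<1$ and $0$ if $F_\pi>1$.

The right side is upper semicontinuous with nonempty compact convex values. Such an inclusion has an absolutely continuous solution that continues as long as it stays bounded (Aubin and Cellina, 1984, Chapter 2). Fix one solution. Let $t_*$ be the first time at which all $F_\pi\ge1$, and let $(u_*,q_*)$ be its value then. Define $\tau_\pi=c_\pi/q_*$.

**Lemma 3 (The reduced flow).** *The time $t_*$ is finite. On $(0,t_*]$, $u$ is strictly increasing and $q>0$. Also $\phi_\pi(1)\ge1$ and $q_*\le\log(1+4P^4)$.*

## B Proof of Main Theorems and Corollaries

### B.1 Proof of Theorem 1

**(A)** By Lemma 1, the limiting margin on $\mathcal T_1$ is $\phi_\pi(1)\ge1$. On $\mathcal T_2$ it is $\lambda\phi_\pi(\lambda)$. By Lemma 2, this is negative for $-\tau_\pi<\lambda<0$ and positive for $\lambda<-\tau_\pi$. There are finitely many profiles, so these signs hold for large $M$.

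**(B)** Here $\kappa=1$. Put $\Lambda_0=p_0=0$. Choose $z_i\in(\Lambda_{i-1},\Lambda_i)$ and $\theta\in(0,1)$ with $3\theta\Lambda_n<1$. For a large multiple $P$ of four, use the following profiles.

- For $i\ge1$, $\pi_i$ has $a=1/4$, $b=\lceil P^{1-3\theta z_i}\rceil/P$ and mass $p_i-p_{i-1}$.
- The profile $\pi_0$ has $a=a_0=\lceil P^{1-\theta}\rceil/P$, $b=0$ and mass $1-p_n$.

Constants in this proof do not depend on $P$. For $i\ge1$ the gap is at least $1/5$, so $g_{\pi_i}'/g_{\pi_i}\le10$ on $q\ge0$, and $\chi_{\pi_i}=0$ once $u>10$.

With $x=e^q\ge1$, we have $g_{\pi_0}\in[a_0,2a_0]$ and
$$g_{\pi_0}'=\frac{(1-a_0)a_0^2x}{(a_0x+1-a_0)^2},\qquad\text{so}\qquad \frac{g_{\pi_0}}{g_{\pi_0}'}\asymp a_0x+\frac1{a_0x}.$$
Thus $q=O(1)$ when $u=10$, and $u_*\asymp1/a_0$.

For $u>10$, (1) gives $u\,du=(g_{\pi_0}/g_{\pi_0}')\,dq$. Integrating yields $a_0^{-2}\asymp a_0e^{q_*}+O(1/a_0)$, so $q_*=3\theta\log P+O(1)$. Lemma 2 gives $c_{\pi_i}=3\theta z_i\log P+O(1)$. Hence $\tau_{\pi_i}\to z_i$ as $P\to\infty$, while $\tau_{\pi_0}=\infty$. Apply (A). ∎

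### B.2 Proof of Theorem 2

**(A)** A finite threshold requires $b>0$, and hence $P\ge4$. Then
$$\tau_\pi\ge\frac{\log2}{\log(1+4P^4)}\ge\frac1{8\log P}.$$
All margins on $\mathcal T_2$ are therefore negative in the stated range.

**(B)** The profile with gap $1/P$ has $F_\pi\ge1$ at time $t_*$, so $\kappa u_*/2\ge2P/3$. Lemma 2(3) and (1) give $dq/du\ge\frac8{27}\kappa ue^{-2q}$. Therefore
$$e^{2q_*}\ge\tfrac8{27}\kappa u_*^2\ge\tfrac{128}{243}P^2\ge P^2/2 .$$
For $P\ge6$ this implies $q_*\ge0.8\log P$. Thus $\tau_\pi\le\log8/q_*<3/\log P$, which proves item 1.

Since $e^{-6.4}<1/324$, Lemma 2 also gives
$$\phi_\pi(z)\ge\tfrac23P\delta\quad(z\ge0),\qquad \phi_\pi(z)\le-0.3P\delta\quad(z\le-8/\log P).\tag{2}$$
In item 2, inputs with $P\delta\ge\frac12\log P$ have limiting margin at least $1.2$, and all other inputs have positive margin. In item 3, $8/\log P<5$, so every limiting margin is at least $1.5$. ∎

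### B.3 Proof of Corollaries 1 and 2

The limiting margin on $\mathcal T_2$ is $(\lambda+\alpha)\phi_\pi(\lambda+\alpha^2)$. For $b>0$, it has the sign of
$$(\lambda+\alpha)(\lambda+\alpha^2+\tau_\pi).$$
This proves the first assertion of Corollary 1, and (2) proves item 1.

For item 2, use the single close-vote profile with $\delta=1/P$. For large $P$, its threshold satisfies $\tau\le3/\log P\le1/4$. Let $\alpha$ be the smaller root of $\alpha-\alpha^2=\tau$. Then $\alpha\le2\tau$, and the displayed product equals $(\lambda+\alpha)^2$.

In Corollary 2, the limiting margins on the two tasks are $\phi_\pi(1)\ge1$ and $\lambda\phi_\pi(0)<0$. ∎

### B.4 Proof of Theorem 3

We use only the following consequence of (2):
$$\phi(z)\ge2/3\quad(z\ge0),\qquad\phi(z)\le-0.3\quad(z\le-5).\tag{3}$$

**Construction.** Take a 3SAT formula with $n$ variables and $c$ clauses. Let $\ell=C(n+c)$ for a large absolute integer $C$, and let $L=100\ell^2$. Let $e_0,\dots,e_n$ be orthonormal. The forget patterns are $e_1,\dots,e_n$.

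Each retained pattern has the form $w_i+\sqrt{1-\|w_i\|^2}\,e_i'$, where $w_i\in\mathrm{span}(e_0,\dots,e_n)$ and the $e_i'$ are new orthonormal directions. There are three kinds.

- *Background.* For each $j=0,\dots,n$, take $L\ell^2$ tasks with $w=e_j/\ell^2$.
- *Variable.* For each $j\ge1$, take one task with $w=(e_j-0.15e_0)/\ell$.
- *Clause.* For each clause, take one task with $w=(b_1+b_2+b_3-0.75e_0)/\ell^2$. The vector $b_i$ of a literal is $e_j$ for variable $j$, and $e_0-e_j$ for its negation.

The patterns are linearly independent, and their correlations are rational. Distinct patterns have correlation $O(1/\ell)$, and $K=O(\ell^5)$.

**Computing the factors.** The norms of the variable and clause vectors $w_i$ sum to at most one. Hence every coordinate of $\sum_{\mathcal R}w_i$ is within $1$ of $L$, and $\sum_{\mathcal R}w_iw_i^\top\preceq101I$.

Put $t_0=1$ and $t_j=1+\lambda_j/L$. Forget task $j$ satisfies
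$$|A-Lt_j|\le1,\qquad \lambda_j\le Q\le\lambda_j+101.\tag{4}$$
A retained task with vector $w$ satisfies
$$A=1+L\sum_{j\ge0}t_j\,w\cdot e_j+O(1/\ell),\qquad Q=1+\sum_{j\ge1}\lambda_j(w\cdot e_j)^2+O(1/\ell^2).$$
Give a positive literal the value $t_j$ and a negative literal the value $1-t_j$. If all $|t_j|\le2$, we obtain the following, up to $O(1/\ell)$.

| Task | $A$ | $Q$ |
|---|---|---|
| Background $j$ | $1+100t_j$ | $1$ |
| Variable $j$ | $1+100\ell(t_j-0.15)$ | $1-100(1-t_j)$ |
| Clause | $1+100(\text{sum of literal values}-0.75)$ | $1$ |

**Completeness.** Given a satisfying assignment, set $t_j=0.995$ for true variables and $t_j=0.1$ for false ones. All $\lambda_j$ are negative. By (3) and (4), every forget margin is at most $-2$.

Background and clause tasks have $A\ge10$ and $Q>0$. The task of a true variable has $A\ge\ell$ and $Q>0$. The task of a false variable has $A\le-\ell$ and $Q\le-5$. Every retained margin is therefore at least $2$.

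**Soundness.** Suppose some $\lambda$ makes all forget margins less than $2$ and all retained margins greater than $-2$. By (3) and (4), either $t_j\ge1$ or $t_j\le-0.01$ would give a forget margin of at least $2$. Thus $t_j\in(-0.01,1)$, and the table applies.

If $t_j\in[0.2,0.9]$, its variable task has $A\ge\ell$ and $Q\le-5$, a contradiction. Declare variable $j$ true if $t_j>0.9$ and false if $t_j<0.2$. Every false literal has value below $0.2$. An unsatisfied clause would have $A\le-13$ and $Q>0$, again a contradiction. The formula is therefore satisfiable. ∎

## C Proof of Key Lemmas

### C.1 Proof of Lemma 2

Put $x=e^q$, $N_+=ax+b/x+r$ and $N_-=a/x+bx+r$. Direct expansion gives
$$N_+N_-=ab(x^2+x^{-2})+r\rho(x+x^{-1})+a^2+b^2+r^2\ge1,$$
$$\frac g\delta=r+\frac E{N_+N_-},\qquad E=\rho^2+ab(x^2-x^{-2})+r\rho x .$$
Consequently $x^2N_+N_-g/\delta=p(x)$, where
$$p(x)=(1+r)abx^4+(1+r)r\rho x^3+c_0x^2+r^2\rho x-ab\rho$$
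and $c_0=\rho^2+r(a^2+b^2+r^2)$. Note that $p(1)=1$. Also
$$g'(q)=aH'(q)-bH'(-q),\qquad H'(\pm q)=\frac{4ab+rN_\pm-r^2}{N_\pm^2}>0 .$$

**(1)** We have $g'(0)=\delta H'(0)>0$. The function $E-\rho N_+N_-$ vanishes at $q=0$ and has positive derivative, so $g\ge\delta$ for $q\ge0$. The inequality $E\le N_+N_-+\rho^2-r^2$ gives $g\le2\delta$, and gives $g\le3\delta/2$ when $r=1/2$.

The number $H'(q)$ is the variance of a variable taking values $1,-1,0$ with weights $ax,b/x,r$. It is at most the second moment about $1$, which is $(4b/x+r)/N_+\le2/(ax)$ for $x\ge1$. Hence $g'\le2/x$.

**(2)** The polynomial $p$ increases on $x>0$, and $p(0)=-ab\rho$. It is therefore positive there if $b=0$, and has a unique positive root $x_c=e^{-c_\pi}$ otherwise.

Since $c_0\ge4ab$, we have $x_c\le1/2$. The linear term gives $x_c\le ab/r^2$. For $x\le1$, $p(x)\le2x^2+\rho x-ab\rho$, which is negative at $x=ab/2$.

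**(3)** Now $a\ge1/4$, $b\ge1/6$ and $ab\ge1/18$. For $x\le1/8$,
$$p(x)\le0.6x^2+x/8-ab/2<0,$$
so $c_\pi\le\log8$. For $x\le1/324$, this bound gives $p(x)\le-0.49ab$, while $x^2N_+N_-\le(a+x)(b+x)\le1.04ab$. Thus $g\le-0.45\delta$.

Finally, $H'(\pm q)=1/(2N_\pm)-\delta^2/N_\pm^2$. For $x\ge1$, we have $\max\{1,N_-\}\le N_+\le(x+1)/2$. Therefore
$$D:=\frac a{N_+}-\frac b{N_-}=\frac{\delta(1+1/x)}{2N_+N_-}\ge\frac\delta{x^2},\qquad \frac a{N_+^2}-\frac b{N_-^2}\le D .$$
It follows that $g'\ge(\frac12-\delta^2)D\ge\frac49\delta x^{-2}$. ∎

### C.2 Proof of Lemma 3

Before $t_*$, some $\chi_\pi$ equals one. All $g_\pi$ and $g_\pi'$ are positive near $q=0$, and $g_\pi\ge1/P$ on $q\ge0$. Hence $u$ and $q$ become positive immediately, $q$ cannot return to zero, and $\dot u\ge\min_\pi\omega_\pi/(2P)$.

All $F_\pi\ge1$ once $u=2P/\kappa$. Moreover, $dq/du\le2P\kappa ue^{-q}$, so $e^q\le1+P\kappa u^2\le1+4P^4$. The solution thus stays bounded and reaches $t_*$ in finite time. The inequality $\phi_\pi(1)\ge1$ holds by the definition of $t_*$. ∎

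### C.3 Proof of Lemma 1

Write $U=\sqrt mV$, $Z=U^{(0)}$, $\bar s_j=P^{-1}\sum_ls_{lj}$ and $\varepsilon=M^{-1/2}$. Let $\operatorname{avg}_j$ denote the average over neurons.

In this section, $O$ hides constants depending on the fixed parameters, and $\tilde O$ also hides powers of $\log M$. Each high-probability event fails with probability $O(M^{-3})$, which permits a union bound over the tasks.

#### Step 1: Initialization

Gaussian tail and matrix-norm bounds give
$$\|W^{(0)}\|=O(\varepsilon),\qquad\|Z\|^2=O(m),\qquad|Z_j\cdot x|=\tilde O(1)\tag{5}$$
for all $j$ and all tokens $x$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical law of $(Z_j\cdot v_k)_k$ is within $\tilde O(\varepsilon)$ of $\mathcal N(0,\sigma^2)$ in Kolmogorov distance, for every $j$. Let $Y_j$ be the sum of $Z_j\cdot x$ over the irrelevant tokens of a random example. Kolmogorov distance is subadditive under convolution. Hence, given $Z$, the label and the token types at all positions,
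$$d_{\rm Kol}\big(Y_j,\mathcal N(0,rP\sigma^2)\big)=\tilde O(\varepsilon).\tag{6}$$

Put $I_j=\mathbf 1[\bar s_jt+Z_j\cdot h>0]$. Uniformly in $l$, $t\in\mathbb R$, $h\ne0$ and $w\ge0$,
$$\operatorname{avg}_js_{lj}\bar s_jI_j=\frac\kappa2+\tilde O(\varepsilon),\qquad\big\|\operatorname{avg}_js_{lj}I_jZ_j\big\|=\tilde O(\varepsilon),\tag{7}$$
$$\operatorname{avg}_j\mathbf 1\big[|\bar s_jt+Z_j\cdot h|\le w\big]\le\frac w{\sigma\|h\|}+\tilde O(\varepsilon).\tag{8}$$

To see this, negate both $Z_j$ and the signs of neuron $j$. This preserves their law, preserves $s_{lj}\bar s_j$ and $s_{lj}Z_j$, and almost surely replaces $I_j$ by $1-I_j$. The expectations of the two averages in (7) are therefore $\kappa/2$ and $0$. The Gaussian density bounds the expectation in (8).

For uniformity, consider events that specify the sign vector and intersect two halfspaces in $Z_j$. They have VC dimension $O(d)$, so the VC inequality bounds all their empirical deviations by $\tilde O(\sqrt{d/m})$. This proves the scalar estimates.

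For the vector estimate, truncate each coordinate symmetrically at $\tilde O(1)$, which with high probability changes no sample. Write the truncated coordinate as an integral of indicators. The error is $\tilde O(\sqrt{d/m})$ per coordinate, and hence $\tilde O(d/\sqrt m)=\tilde O(\varepsilon)$ in norm.

#### Step 2: Outputs and gradients

Fix a task, with token set $\mathcal X=\{\pm\mu,v_1,\dots,v_M\}$. Define
$$e_j=\max_{x\in\mathcal X}|(U_j-Z_j-\bar s_ju\mu)\cdot x| .$$
Call $\Psi$ *$e$-close to $(u,q)$* if $\operatorname{avg}_je_j\le e$ and $|x^\top(W-q\mu\mu^\top)x'|\le e$ for all $x,x'\in\mathcal X$. Call it *uniformly* $e$-close if, in addition, every $e_j\le e$.

For any $u,q\in\mathbb R$, closeness implies, on every example,
$$F=\tfrac{\kappa u}2g_\pi(q)+\tilde O\big((1+|u|)(e+\varepsilon)\big).\tag{9}$$
Indeed, $h_l$ is a nonzero convex combination of tokens, so replacing $U_j$ by $Z_j+\bar s_ju\mu$ costs at most $e$. Then apply (7) with $t=u\mu\cdot h_l$ and $h=h_l$. Finally, an error $e$ in the logits changes the softmax by $O(e)$ in $\ell_1$.

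Write $R_{jl}=U_j\cdot h_l$, and call $\mathbf 1[R_{jl}>0]$ its *gate*. With $\chi=\mathbf 1[F<1]$, SGD adds to $U_j$ and $W$ the batch averages of $\eta\chi G_j$ and $\eta\chi G_W$, where
$$G_j=\frac yP\sum_ls_{lj}\mathbf 1[R_{jl}>0]\,h_l,\qquad G_W=\frac yP\sum_{l,l'}p_{ll'}(c_l\cdot x_{l'})(x_{l'}-h_l)x_l^\top,$$
and $c_l=\operatorname{avg}_js_{lj}\mathbf 1[R_{jl}>0]U_j$.

Suppose $(u,q)$ is bounded and $\Psi$ is uniformly $\tilde O(\varepsilon)$-close to it. We claim that
$$\mathbb E[G_j\cdot\mu\mid\pi]=\tfrac12\bar s_jg_\pi(q)+\tilde O(\varepsilon),\qquad\mu^\top G_W\mu=\tfrac{\kappa u}2g_\pi'(q)+\tilde O(\varepsilon).\tag{10}$$

For the first formula, condition on which positions are label-relevant, confusion and irrelevant. With $\theta_j=U_j\cdot\mu$,
$$R_{jl}=p_l(q)\big(y\theta_jk_l(q)+Y_j\big)+\tilde O(\varepsilon).\tag{11}$$
Here $p_l(q)$ is the attention weight of one irrelevant token and $p_l(q)k_l(q)=y\mu\cdot h_l$, both evaluated at $W=q\mu\mu^\top$. On bounded sets, $p_l$ is bounded below and $k_l$ is bounded and Lipschitz. Formula (11) remains valid for arbitrary $\theta_j=\tilde O(1)$.

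The variable $Y_j$ is independent of $y$. By (6) and Gaussian symmetry, the gate is open with probability $1/2+\tilde O(\varepsilon)$. Averaging over the uniform order gives $\mathbb E[p_lk_l\mid\pi]=g_\pi(q)$ for every $l$. This proves the first formula.

For the second, $\|h_l\|$ is bounded below because $r>0$. By (8), replacing $U_j$ by $Z_j+\bar s_ju\mu$ changes a $\tilde O(\varepsilon)$ fraction of the gates. Thus (5) and (7) give $c_l\cdot x=\frac{\kappa u}2\mu\cdot x+\tilde O(\varepsilon)$ for every token $x$. Substitution into $G_W$ gives $\frac{\kappa u}2(aH'(q)-bH'(-q))+\tilde O(\varepsilon)$, as required.

#### Step 3: SGD follows the reduced flow

Let $n_*=\lfloor t_*/\eta\rfloor$. Call $z=((\theta_j)_j,\hat q)$, with $\hat q=\mu^\top W\mu$, the *core* coordinates. Give them the squared norm $\operatorname{avg}_j\theta_j^2+\hat q^2$. In this metric the core gradient is $\nabla F=((G_j\cdot\mu)_j,\mu^\top G_W\mu)$.

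Since $\|G_j\|\le1$, all $U_j\cdot x$ with $x\in\mathcal X$ remain $\tilde O(1)$ up to step $n_*$, and so does $\|G_W\|_F$. In an orthonormal basis extending $\mu,v_1,\dots,v_M$, a non-core coordinate can move only on examples containing a particular $v_k$. These have probability at most $P/M$. By Hoeffding's inequality, every non-core coordinate moves by at most $\tilde O(1/M+\sqrt\eta)=\tilde O(\varepsilon)$.

Set
$$z^\circ(t)=\big((Z_j\cdot\mu+\bar s_ju(t))_j,\ q(t)\big),\qquad \Delta_n=z_n-z^\circ(\eta n).$$
Fix $n<n_*$ with $\|\Delta_n\|\le1$, and abbreviate to $z,z^\circ,\Delta$. Freeze the non-core coordinates at their current values. The model with core $z^\circ$ is then uniformly $\tilde O(\varepsilon)$-close to $(u,q)(\eta n)$.

We claim that, for both $z'=z$ and $z'=z^\circ$,
$$\mathbb E\big|F(z)-F(z^\circ)-\langle\nabla F(z'),\Delta\rangle\big|\le O(\|\Delta\|^2)+\tilde O(\varepsilon).\tag{12}$$
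The remainder has two parts: the Taylor remainder of $R_{jl}$, and a term at most $|R_{jl}(z)-R_{jl}(z^\circ)|$ when the two gates differ.

The function $R_{jl}$ is affine in $\theta_j$, and the attention weights have bounded first and second derivatives in $\hat q$. Its Taylor remainder is therefore
$$O\Big(|\Delta\theta_j||\Delta\hat q|+\big(1+|\Delta\theta_j|+|\theta_j^\circ|+\textstyle\sum_{l'}|Z_j\cdot x_{l'}|\big)|\Delta\hat q|^2\Big).$$
By (5) and Cauchy–Schwarz, this averages over $j$ to $O(\|\Delta\|^2)$.

For the second part, condition on the label and the token types. By (11), the gates can differ only if $Y_j$ lies within $\tilde O(\varepsilon)$ of the interval between $-y\theta_jk_l(\hat q)$ and $-y\theta_j^\circ k_l(q)$. The enlarged interval has length at most
$$w_j=O\big(|\Delta\theta_j|+|\theta_j^\circ||\Delta\hat q|\big)+\tilde O(\varepsilon).$$
On this event both preactivations are $O(w_j)$. By (6), the event has probability $O(w_j)+\tilde O(\varepsilon)$. Averaging over $j$, with $\operatorname{avg}_j(\theta_j^\circ)^2=O(1)$, proves (12).

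For almost every $t\in[\eta n,\eta(n+1)]$, (9) and (10) give
$$F(z^\circ)=F_\pi(t)+\tilde O(\varepsilon),\qquad\dot z^\circ(t)=\mathbb E[\chi_\pi(t)\nabla F(z^\circ)]+\tilde O(\varepsilon).$$
The definitions of $\chi$ and $\chi_\pi$ imply the pointwise inequality
$$(\chi-\chi_\pi(t))\,(F(z)-F_\pi(t))\le0 .$$
Combining these facts with (12) yields
$$\big\langle\mathbb E[\chi\nabla F(z)]-\dot z^\circ(t),\ \Delta\big\rangle\le O(\|\Delta\|^2)+\tilde O(\varepsilon).$$
Integrating over the step gives
$$\|\Delta_{n+1}\|^2\le(1+O(\eta))\|\Delta_n\|^2+\eta\,\tilde O(\varepsilon)+\xi_n,$$
where $\xi_n$ is a martingale difference bounded by $\tilde O(\eta)$.

Stop the process if $\|\Delta_n\|$ exceeds one. The maximal Azuma inequality bounds all partial sums of the $\xi_n$ by $\tilde O(\sqrt\eta)=\tilde O(\varepsilon)$. Since $\|\Delta_0\|=O(\varepsilon)$, Gronwall's inequality gives $\|\Delta_n\|^2=\tilde O(\varepsilon)$, so the process is never stopped.

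Put $\zeta=M^{-1/4}$. We have shown that $\Psi_*:=\Psi^{(n_*)}$ is $\tilde O(\zeta)$-close to $(u_*,q_*)$.

#### Step 4: SGD stays there

By (9), every example has $F(\Psi_*)\ge1-\tilde O(\zeta)$. For $n\ge n_*$, let $\Theta_n=\Psi^{(n)}-\Psi_*$. Norms and gradients now refer to the Frobenius metric on all of $(V,W)$. Let $\nu_i$ be the fraction of batch $i$ with $F<1$, and put
$$S_n=\eta\sum_{i=n_*}^{n-1}\nu_i .$$

We show by induction that $S_n\le M^{-1/5}$. Under this hypothesis, all token evaluations of $U_j$ and $W$ have moved by $\tilde O(S_n)$ since step $n_*$. The same then holds for all preactivations.

By Markov's inequality, all but a $\tilde O(M^{-1/20})$ fraction of the neurons have $e_j\le M^{-1/5}$ at $\Psi_*$. Fix any example and position, and evaluate $h_l$ at $\Psi_*$. By (8), all but a $\tilde O(M^{-1/20})$ fraction of the gates equal
$$\mathbf 1[\bar s_ju_*\mu\cdot h_l+Z_j\cdot h_l>0]$$
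at both $\Psi_*$ and $\Psi^{(n)}$. This has two consequences.

First, the smooth Taylor remainder is $\tilde O(M^{-2/5})$, and changed gates contribute $\tilde O(M^{-1/5-1/20})=\tilde O(\zeta)$. On an example with $F(\Psi^{(n)})<1$, therefore,
$$\langle\nabla F(\Psi^{(n)}),\Theta_n\rangle=F(\Psi^{(n)})-F(\Psi_*)+\tilde O(\zeta)\le\tilde O(\zeta).$$
Since $\|\nabla F\|=\tilde O(1)$ and $\eta\le\zeta$, summing over the steps gives $\|\Theta_{n+1}\|^2\le\tilde O(\zeta)S_{n+1}$.

Second, (7) gives, on every example,
$$\operatorname{avg}_j\bar s_j\,G_j\cdot\mu=\tfrac\kappa2g_\pi(q_*)+o(1)\ge\frac\kappa{4P}.$$
Summing over the steps and applying Cauchy–Schwarz gives $\|\Theta_{n+1}\|\ge\kappa S_{n+1}/(4P)$.

Together, the two bounds give $S_{n+1}=\tilde O(\zeta)\le M^{-1/5}$ for large $M$, with constants independent of $n$. The induction closes, and every later iterate is $\tilde O(\zeta)$-close to $(u_*,q_*)$.

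#### Step 5: Merging

All updates for task $i$ are supported on the span of its tokens. The projection of a token of task $k$ onto that span is a token of task $i$ times a scalar in $[-1,1]$. The error bounds for $\Delta\Psi_i$ therefore also hold on the tokens of task $k$.

On those tokens, $\sum_i\lambda_i\mu_i$ acts as $A_k\mu_k$, and $\sum_i\lambda_i\mu_i\mu_i^\top$ acts as $Q_k\mu_k\mu_k^\top$. The merged model is thus $\tilde O((1+\|\lambda\|_1)\zeta)$-close to $(u_*A_k,q_*Q_k)$ for task $k$. Equation (9) proves the lemma. The argument is unchanged when the attention updates use $\lambda'$. ∎
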